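# FINDING UNANIMOUSLY ACCEPTABLE LOTTERIES FOR RISK-AVERSE AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requirement on bad outcomes, such as a bound on conditional value at risk (CVaR), can be met by two alternatives and violated by their mixture. Existing methods for finding a unanimously acceptable lottery from approval queries assume expected utility and do not cover such requirements. For every spectral risk measure, we determine the exponent of the number $m$ of alternatives in the query complexity of robust consensus under near-threshold noise. The $n$ agents share a known convex weighting function, while their score distributions and thresholds are unknown. Fix $n$, the noise and confidence parameters, and a sufficiently small margin. The complexity is $m^{1+o(1)}$ if the weighting function is linear or strictly convex. Otherwise it is $m^{\min\{n,k+2\}}$ up to logarithmic factors, where $k\le\infty$ counts the points at which the function is not locally affine. In particular, CVaR has cubic complexity with three or more agents. Finally, suppose that responses follow an unknown increasing function of the margin, with known two-sided bounds on its increments. With the same parameters fixed, $O(m\log m)$ queries then suffice for every spectral risk measure, although noiseless answers can require $\Omega(m^n)$.

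## 1 INTRODUCTION

Consider a safety team that approves a system if its average score on the worst tenth of requests is at least $0.45$. One policy always scores $0.5$. Another scores $0$ on five percent of requests and $1$ on the rest. Both have tail average $0.5$, so the team approves both. Their equal mixture has tail average $0.375$, and the team rejects it. Randomization may still be needed to satisfy other stakeholders, but it can now create objections of its own.

Choo et al. (2026) asked how many accept/reject questions are needed to find a lottery that all agents accept. Anonymous (2026) studied this problem when answers become unreliable near an agent's threshold. Both papers assume that acceptance depends on an expected score. The second notes that this excludes many tail-risk requirements, and leaves nonlinear acceptance rules open.

The example shows why a new method is needed. The robust algorithm of Anonymous (2026) collects accepted lotteries and relies on all their mixtures being accepted. For our safety team this inference is false. Indeed, the sets that the algorithm aims to learn cannot be learned within any finite query bound (Proposition 2.2).

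We study the *spectral risk measures*, which average the quantiles of the score and give lower quantiles at least as much weight as higher ones. They include the mean, CVaR, and the expected worst of several draws. We ask how the cost of agreement grows with the number of alternatives, and answer this for every member of the family.

### 1.1 Contributions

A spectral risk measure is specified by a convex *weighting function* $w$. A *bend* is a point near which $w$ is not affine, and $k$ is the number of bends. Unless stated otherwise, the number $m$ of alternatives grows while the number $n$ of agents, the margin $\rho$, and all other parameters stay fixed. We count queries and do not bound computation. Table 1 collects the results.

**A complete classification.** Under near-threshold noise and for small $\rho$, the exponent of $m$ is $1$ if $w$ is linear or strictly convex. It is $\min\{n,k+2\}$ in every other case (Theorem 2.3). Thus adding bends raises the cost until exhaustive search is optimal, yet bending everywhere restores almost linear cost. The linear case also shows that, for fixed $n$ and $\rho$, consensus does not need the quadratic cost in $m$ about which Anonymous (2026) asked.

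**Tail averages.** For a mixture of a fixed number $k$ of CVaRs, our algorithm uses $\widetilde O(m^{k+2})$ queries and is also polynomial in $n$ and $1/\rho$ (Section 3). The matching lower bound, for $n\ge k+2$, needs just one risk-averse agent. A single CVaR requirement alongside two expected-score requirements already forces $\Omega(m^3)$ queries.

**When noise helps.** If each agent's approval probability is a regular increasing function of her margin, then $O(m\log m)$ queries suffice for every $w$, even when that function is unknown (Section 5). Such answers can be more useful than noiseless ones by an arbitrarily large power of $m$.

Table 1: Queries for robust consensus as $m\to\infty$, with $n\ge2$, small $\rho$, and all other parameters fixed. Tildes hide powers of $\log m$.

| Weighting function | Example | Near-threshold noise | Noiseless answers | Regular responses |
|---|---|---|---|---|
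| Linear | Mean | $m^{1+o(1)}$ | — | $O(m\log m)$ |
| Strictly convex | Worse of two draws | $m^{1+o(1)}$ | — | $O(m\log m)$ |
| $1\le k<\infty$ bends | Mixture of $k$ CVaRs | $\widetilde\Theta(m^{\min\{n,k+2\}})$ | $\Omega(m^{\min\{n,k+1\}})$ | $O(m\log m)$ |
| All others | Worse of two draws from the lower tail | $\widetilde\Theta(m^n)$ | $\Omega(m^n)$ | $O(m\log m)$ |

### 1.2 Related Work

**Learning acceptable lotteries.** We take the robust objective, the noise model, and a one-sided test from Anonymous (2026). For expected utility, that paper gives an upper bound quadratic in $m$ and a lower bound linear in $m$. Its dependence on $n$ and $\rho$ is much better than that of our almost linear algorithm. Choo et al. (2026) treat noiseless answers, and Teh & Goldberg (2026a;b) minimize violations when unanimity is impossible. These works model acceptance sets as halfspaces. Our algorithm in Section 3 shares the propose-and-check structure of Choo et al. (2026), but needs a different check and a different measure of progress.

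**Risk measures and mixtures.** Our criteria are the risk-averse preferences in the dual theory of Yaari (1987); see also Kusuoka (2001), Acerbi (2002), and Rockafellar & Uryasev (2000). Their convexity under mixing is well known, and Wang & Ziegel (2014) show how rarely their level sets are convex. Tatlı et al. (2025) learn optimal mixtures for nonlinear criteria from numerical samples. Our algorithms observe only approval bits.

**Geometry and response noise.** Optimization with membership queries usually assumes a convex feasible set (Lee et al., 2018). Here the *rejection* sets are convex, and we seek a point outside their union. Our sparsity lemmas use the standard count of tight constraints at a vertex; Teh & Goldberg (2026b) give a related bound for linear agents. Our lower bounds follow the classical method of hiding one of many disjoint sets (Angluin, 1988). The work lies in realizing enough such sets for an arbitrary given $w$. Wu et al. (2022) showed that stochastic responses can reveal more than exact ones in Stackelberg games, and Anonymous (2026, Appendix I) exploits a known response rule for linear agents.

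## 2 MODEL AND PRELIMINARIES

There are $n$ agents and $m$ alternatives. Lotteries form the simplex $\Delta\subset\mathbb R^m$, with vertices $\mathbf e_j$. A lottery is *$s$-sparse* if it uses at most $s$ alternatives. For $J\subseteq[m]$, let $\Delta_J$ be the lotteries supported on $J$, and put $x(J)=\sum_{j\in J}x_j$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

Alternative $j$ gives agent $i$ a random score $Z_{ij}\in[0,1]$ with an arbitrary unknown distribution. Put $S_{ij}(t)=\Pr(Z_{ij}>t)$ and $S_i(t)=(S_{ij}(t))_{j\in[m]}$. A *weighting function* is a continuous, convex, nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It is known and shared by the agents. Agent $i$ has an unknown threshold $\tau_i\in(0,1]$, and accepts $\mathbf x$ when her *margin*

$$g_i(\mathbf x)=\int_0^1 w(\langle S_i(t),\mathbf x\rangle)\,dt-\tau_i$$

is nonnegative.

The choice $w(p)=p$ gives the model of Anonymous (2026). The choice $w(p)=(p-1+\alpha)_+/\alpha$, with $0<\alpha<1$, gives CVaR, the mean of the lowest $\alpha$ fraction of scores. The choice $w(p)=p^2$ gives the expected worse of two independent draws.

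A point $p\in(0,1)$ is a *bend* if $w$ is affine on no neighborhood of $p$. Thus $w$ is piecewise linear when it has finitely many bends, and strictly convex when every point is a bend.

Each $g_i$ is convex. To describe its continuity, put $\omega(a)=1-w(1-\min\{a,1\})$. This function is concave, continuous, and nondecreasing, with $\omega(0)=0$ and $|w(p)-w(p')|\le\omega(|p-p'|)$. Jensen's inequality gives

$$|g_i(\mathbf x)-g_i(\mathbf y)|\le\omega(W_i(\mathbf x,\mathbf y)),\qquad W_i(\mathbf x,\mathbf y):=\int_0^1|\langle S_i(t),\mathbf x-\mathbf y\rangle|\,dt\le\|\mathbf x-\mathbf y\|.\tag{1}$$

**Robust consensus.** Fix $\rho\in(0,1]$ and $\delta\in(0,1/4)$. A YES instance has a lottery with margin at least $\rho$ for every agent. An algorithm returns a lottery or NULL. It errs if it returns NULL on a YES instance, or if it returns a lottery that some agent rejects on any instance. It is *$(1-\delta)$-correct* if its error probability is at most $\delta$ for every instance and admissible oracle. This is equivalent to Definition 2.2 of Anonymous (2026).

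### 2.1 Noisy Queries

A query $(i,\mathbf x)$ returns one bit. Under *near-threshold noise* with known $\lambda\in(0,1/4]$ and $\beta>0$, the mean of this bit, conditional on the history, must be

- at least $1/2+\lambda g_i(\mathbf x)^\beta$ when $g_i(\mathbf x)\ge0$;
- at most $1/2-\lambda|g_i(\mathbf x)|^\beta$ when $g_i(\mathbf x)<0$.

Oracles with this property are *admissible*. Noiseless answers are a special case.

**Lemma 2.1** (Anonymous, 2026, Lemma 4.1). *For $\gamma\in(0,1]$ and $\delta_0\in(0,1)$, repeating a query $(i,\mathbf x)$ a total of $O(\lambda^{-2}\gamma^{-2\beta}\log(2/\delta_0))$ times gives a test that passes or fails. With conditional probability at least $1-\delta_0$, a pass implies $g_i(\mathbf x)\ge0$ and a failure implies $g_i(\mathbf x)<\gamma$.*

The test compares the average answer with $1/2+\lambda\gamma^\beta/2$, so it does not use linearity. We call $\gamma$ its *accuracy*.

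### 2.2 The Classification

For linear agents, Anonymous (2026) solves consensus by learning an inner approximation of each acceptance set. This approach fails for every other weighting function.

**Proposition 2.2.** *Let $w$ be nonlinear, $n=1$, $m=2$, and $\rho\le1/2$. Even with noiseless answers, no procedure with finite worst-case expected query count returns, with probability at least $1-\delta$ on every instance, a set $\widehat A$ satisfying $\{g_1\ge\rho\}\subseteq\widehat A\subseteq\{g_1\ge0\}$.*

Consensus itself remains possible. Let $Q(m)$ be the infimum of the worst-case expected query counts of $(1-\delta)$-correct algorithms under near-threshold noise.

**Theorem 2.3.** *Let $w$ have $k\in\{0,1,\ldots,\infty\}$ bends, and let $n\ge1$. There is $\rho_0=\rho_0(w,n)>0$ such that, for all fixed $\rho\le\rho_0$, $\lambda$, $\beta$, and $\delta$, as $m\to\infty$,*

$$Q(m)=\begin{cases}m^{1+o(1)}&\text{if $w$ is linear or strictly convex},\\[2pt] \widetilde\Theta\big(m^{\min\{n,k+2\}}\big)&\text{otherwise.}\end{cases}$$

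Section 3 establishes the second case and Section 4 the first. Both use the following fact.

**Lemma 2.4.** *There is an integer $q=q(w,n,\rho)$ such that every YES instance has an $n$-sparse lottery with coordinates in $q^{-1}\mathbb Z$ and margin at least $3\rho/4$ for every agent.*

Call the $n$-sparse lotteries with such coordinates *grid lotteries*. Testing all of them with accuracy $\rho/2$ solves consensus in $O(m^n\log m)$ queries for every $w$. Appendix A proves Proposition 2.2 and Lemma 2.4.

## 3 CONSENSUS WHEN THE WEIGHTING FUNCTION HAS AN AFFINE PIECE

With finitely many bends, every rejected lottery is a mixture of sparse rejected lotteries.

**Lemma 3.1.** *If $w$ has $k<\infty$ bends, then for each agent $i$, every lottery $\mathbf x$ is a convex combination of $(k+2)$-sparse lotteries with margin $g_i(\mathbf x)$.*

Testing a grid of sparse lotteries does not establish acceptance, because a rejection set may pass between the grid points. We therefore return a random perturbation of a candidate. If an agent rejects a noticeable fraction of the perturbations, convexity places a small copy of the rejected region beside a sparse lottery. Random tests find this copy. Each discovery excludes a new neighborhood of a sparse lottery, and there are only $O(m^{k+2})$ such neighborhoods.

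**Theorem 3.2.** *Suppose each agent has her own, possibly unknown, weighting function with at most $k$ bends and slopes at most $L$, where $k$ and $L$ are known. For all $n,m,\rho,\delta$, there is a $(1-\delta)$-correct algorithm under near-threshold noise whose query count is at most*

$$m^{k+2}\log^2(2m/\delta)\cdot(2nL/\rho)^{O(k+1)}\,\delta^{-1}\lambda^{-2}(4/\rho)^{2\beta}.$$

The next result shows that the better of this algorithm and exhaustive search has the optimal exponent.

**Theorem 3.3.** *Let $w$ be neither linear nor strictly convex, with $k\le\infty$ bends, and let $n\ge2$. There is $\rho_0(w,n)>0$ such that, for $\rho\le\rho_0$, every $(1-\delta)$-correct algorithm has worst-case expected query count*

*(i) $\Omega_n(m^{\min\{n,k+2\}})$ under near-threshold noise;*

*(ii) $\Omega_n(m^{\min\{n,k+1\}})$ even when answers are known to be noiseless.*

The construction splits the alternatives into $s$ groups. With $s-2$ bends, we build a convex region that has a separate tip for each choice of one alternative per group. The other agents confine agreement to this region. An affine piece of $w$ then lets the first agent have positive margin at one hidden tip and zero margin throughout the rest of the region. The other agents accept halfspaces, so the proof also applies when they use expected utility.

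Part (i) uses the requirement that rejected lotteries be avoided even on borderline instances. Appendix B gives the proofs.

## 4 CONSENSUS WITH LINEAR OR STRICTLY CONVEX WEIGHTS

Strict convexity allows a local observation to certify that two alternatives are nearly interchangeable in every lottery. Put $D_i=W_i$ when $w$ is strictly convex, and $D_i(\mathbf x,\mathbf y)=|g_i(\mathbf x)-g_i(\mathbf y)|$ when $w$ is linear. In both cases $D_i$ is a seminorm of $\mathbf x-\mathbf y$, and (1) holds with $D_i$ in place of $W_i$.

**Lemma 4.1.** *Let $w$ be linear or strictly convex. For $r,\eta\in(0,1)$ there is $\kappa(r,\eta)>0$, independent of the instance and of $m$, with the following property. If $\mathbf u,\mathbf v\in\Delta$, and $\mathbf y$ and $\mathbf y\pm r(\mathbf u-\mathbf v)$ are lotteries at which $|g_i|\le\kappa(r,\eta)$, then $D_i(\mathbf u,\mathbf v)\le\eta$.*

At a fixed resolution there are boundedly many score distributions, so we aim to group the alternatives into boundedly many clusters. The obstacle is that the oracle can make a boundary appear where the margin is merely flat. Comparisons made there may fail to recognize identical alternatives.

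We collect $m$ places at which to compare alternatives. In a YES instance, at least one is reliable. None can certify a false match, and any that refuses too many matches is discarded. A counting argument shows that each unsuccessful search for agreement supplies a new place for some agent.

**Theorem 4.2.** *Let $w$ be linear or strictly convex, and fix $n,\rho,\lambda,\beta,\delta$ and an integer $d\ge1$. Under near-threshold noise, there is a $(1-\delta)$-correct algorithm using $O(m^{1+1/d}\log m)$ queries.*

**Proposition 4.3.** *For every $w$, $n$, and $\rho\le1/4$, consensus requires $\Omega(m)$ expected queries, even if the response mean is known to be $1/2+\lambda\operatorname{sgn}(g)|g|^\beta$ at margin $g$.*

Since $d$ is arbitrary, these results complete Theorem 2.3. The constant in Theorem 4.2 is very large. In general it cannot be made polynomial in $n$ and $1/\rho$.

**Proposition 4.4.** *Let $w(p)=(p^2+(2p-1)_+)/2$, which is strictly convex. There is $c_0>0$ such that, for even $m$, $n=m+1$, and $\rho=c_0m^{-3}$, consensus requires $\Omega(e^{m/32})$ expected queries, even with noiseless answers.*

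Appendix C gives the proofs.

## 5 CONSENSUS WITH AN UNKNOWN REGULAR RESPONSE RULE

The oracles in Theorem 3.3 give the same answers at very different positive margins. We now exclude this behavior without assuming that the response rule is known.

An admissible oracle is *regular*, with known constant $A\ge1$, if its conditional response mean is $\Phi_i(g_i(\mathbf x))$ for unknown functions $\Phi_i$ on $[-1,1]$ satisfying

$$A^{-1}(v-u)^A\le\Phi_i(v)-\Phi_i(u)\le A(v-u)^{1/A}\qquad\text{whenever }0<v-u\le1.$$

For suitable constants, this includes the rule in Proposition 4.3. It also includes logistic responses with unknown slopes between known positive bounds.

Regular responses let us check whether replacing one alternative by another changes a margin. The main step is to show that checks of single replacements control simultaneous replacements, in the direction needed for consensus.

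**Lemma 5.1.** *For every $w$, $n$, and $\eta>0$, there is $\kappa\in(0,1)$ with the following property. Let $a_1,\ldots,a_n,b_1,\ldots,b_n$ be alternatives, with repetition allowed. For a probability vector $y\in\mathbb R^n$, write $\mathbf a(y)=\sum_ly_l\mathbf e_{a_l}$ and $\mathbf b(y)=\sum_ly_l\mathbf e_{b_l}$. Suppose*

$$|g_i(\mathbf b(y)+t(\mathbf e_{a_r}-\mathbf e_{b_r}))-g_i(\mathbf b(y))|\le\kappa\quad\text{for all }y,\ r\in[n],\ t\in[0,y_r].$$

*Then $g_i(\mathbf b(y))\ge g_i(\mathbf a(y))-\eta$ for every $y$.*

**Theorem 5.2.** *Fix any weighting function $w$ and any $n,\rho,\lambda,\beta,\delta,A$. For regular oracles, there is a $(1-\delta)$-correct algorithm using $O(m\log m)$ queries.*

Appendix D gives the proofs. By Proposition 4.3, the exponent is optimal once $A$ is large enough to allow the rule used there.

## 6 CONCLUSION

At a fixed small margin and a fixed number of agents, the bends of the weighting function determine how the cost of consensus grows with the menu. Finite mixtures of tail averages have a bounded exponent that increases with their number. Strict convexity gives almost linear cost. Every remaining nonlinear criterion requires essentially exhaustive search. These differences disappear when responses vary regularly with the margin.

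Our noiseless bounds for finitely many bends can differ by a factor of $m$. We also do not know which strictly convex weights permit a polynomial dependence on $n$ and $1/\rho$. The lower bounds use alternatives with random scores, and deterministic scores may be easier. Nonconvex weights, such as those of prospect theory, are outside our results.

# A Facts Used in the Proofs

### A.1 Tools for the algorithms

**Lemma A.1.** *For each $\zeta>0$ there is an integer $T(\zeta)$ such that, for any agent $i$, the alternatives split into at most $T(\zeta)$ classes within which $W_i(\mathbf e_j,\mathbf e_{j'})\le\zeta$.*

*Proof.* Take an integer $h\ge2/\zeta$. Classify $j$ by the numbers $r_l$, $0\le l\le h$, obtained by rounding $S_{ij}(l/h)$ down to a multiple of $1/h$. On $[l/h,(l+1)/h]$, two functions in one class differ by at most $r_l-r_{l+1}+1/h$. Integration gives at most $2/h$. There are at most $(h+1)^{h+1}$ classes. □

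*Proof of Lemma 2.4.* By continuity, some lottery in the relative interior of $\Delta$ has all margins at least $7\rho/8$. Choose affine functions $a_i\le g_i$ that equal $g_i$ at this lottery. Maximize $a_1$ over the polytope

$$\{\mathbf x\in\Delta:a_i(\mathbf x)\ge7\rho/8\text{ for }i\ge2\}.$$

An optimal vertex is $n$-sparse and has all margins at least $7\rho/8$. Rounding it within its support moves it by at most $2n/q$. Choose $q$ with $\omega(2n/q)\le\rho/8$. □

Before the rounding step, this proof uses only convexity and continuity of the margins.

### A.2 Tools for the lower bounds

**Lemma A.2.** *Let $f_1,\ldots,f_h:\Delta\to[0,1]$ be affine functions with pairwise disjoint ranges. If $d_l\ge0$, $\sum_ld_l\le1/2$, and $c\in[0,3/4]$, then $\sum_ld_lw(f_l(\mathbf x))-c$ is the margin of an agent.*

*Proof.* Order the ranges from highest to lowest. Let $S_j(t)=1$ on $[0,1/4)$. On consecutive half-open intervals of lengths $d_1,\ldots,d_h$, let it equal $f_1(\mathbf e_j),\ldots,f_h(\mathbf e_j)$. Let it be zero afterwards. These are survival functions of scores in $[0,1]$. Take threshold $1/4+c$. □

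**Lemma A.3.** *Every neighborhood of a bend contains a point that is the unique minimizer of $w(u)-\sigma u$ for some $\sigma$.*

*Proof.* Take a small interval $[u_1,u_2]\subset(0,1)$ around the bend. Since $w$ is not affine there, $w'_+(u_1)<w'_-(u_2)$. For $\sigma$ strictly between these derivatives, all minimizers lie in the interval. A slope with two minimizers is the slope of an affine piece, and there are only countably many such slopes. □

We also use that $w$ is strictly increasing, with positive subgradients, at points of $(0,1)$ where it is positive.

**Lemma A.4.** *Let $O_*$ and a finite family $(O_J)$ be oracles with independent answers whose means depend only on the query. Suppose $O_J$ agrees with $O_*$ outside a set $E_J$ of queries, and each query lies in at most a $1/K$ fraction of these sets. Let $\mathcal E$ be an event determined by an algorithm's seed and first $M$ answers. If $\Pr_*(\mathcal E)\ge5/8$ and $\Pr_J(\mathcal E)\le1/4$ for all $J$, then $M\ge3K/8$.*

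*Proof.* By averaging, some $E_J$ is queried in the first $M$ steps under $O_*$ with probability at most $M/K$. Couple the executions under $O_*$ and $O_J$ until such a query occurs. This gives $5/8-1/4\le M/K$. □

For an algorithm with worst-case expected cost $Q$, we always take $M=\lfloor8Q\rfloor+1$. By Markov's inequality, it gives a correct output within $M$ queries with probability at least $1-\delta-1/8\ge5/8$.

*Proof of Proposition 2.2.* Take $p_1,\sigma_1$ from Lemma A.3, and $p_0\in(0,1)\setminus\{p_1\}$ with a subgradient $\sigma_0>0$. For small $\eta$ and $c\in(0,1)$, the function

$$w(p_1+\eta(x_1-c))-w(p_1)+w\big(p_0-\eta(\sigma_1/\sigma_0)(x_1-c)\big)-w(p_0)$$

vanishes at $x_1=c$ and is positive elsewhere. Divide it by four and subtract a small positive constant. By Lemma A.2, the result is a margin whose rejection set is an arbitrarily short interval around $c$.

For any $K$, choose $K$ such instances with disjoint rejection sets. On the instance with constant margin $1/2$, a correct set contains all $K$ centers. On each of the other instances it must omit one. Lemma A.4 gives $M\ge3K/8$ for every $K$, which is impossible. □

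# B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Drop the agent's index. For each bend $p$, put $t_p=\inf\{t\in[0,1]:\langle S(t),\mathbf x\rangle\le p\}$. Let $S(t_p-)$ be the left limit, with $S(0-)$ the all-ones vector. The polytope

$$P=\{\mathbf y\in\Delta:\langle S(t_p),\mathbf y\rangle\le p\le\langle S(t_p-),\mathbf y\rangle\text{ for every bend }p\}$$

contains $\mathbf x$. For $\mathbf y\in P$, the number $\langle S(t),\mathbf y\rangle$ is at least $p$ when $t<t_p$, and at most $p$ when $t\ge t_p$. Since $w(u)$ is a linear combination of $u$ and the functions $(u-p)_+$, the margin is affine on $P$.

Hence $P'=\{\mathbf y\in P:g(\mathbf y)=g(\mathbf x)\}$ is a polytope containing $\mathbf x$. Consider a vertex $\mathbf y$ of $P'$. If both inequalities for $p$ are tight, then $S(t_p-)$ and $S(t_p)$ agree on the support of $\mathbf y$, because their difference is nonnegative. Each bend therefore contributes at most one equation on this support. Total mass and the margin contribute two more. These equations determine the vertex, so its support has size at most $k+2$. □

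### B.2 Proof of Theorem 3.2

Every margin is $L$-Lipschitz, and $L\ge1$. Set

$$\theta=\frac{\rho}{36L},\quad K=\Big(\frac{2mn}\theta\Big)^{k+2},\quad V=\Big(\frac n{\theta^2}\Big)^{k+1},\quad M=\Big\lceil\frac{3nV}\delta\log\frac{3(nK+1)}\delta\Big\rceil.$$

All tests have accuracy $\rho/4$. For each agent, maintain an initially empty set $F_i$ of lotteries that failed her test. Let $\operatorname{dist}_i$ denote distance to $\operatorname{conv}(F_i)$, taken to be infinite when $F_i$ is empty. Repeat the following round.

1. Find an $n$-sparse $\widehat{\mathbf x}$ with $\operatorname{dist}_i(\widehat{\mathbf x})\ge9\theta$ for all $i$. Return NULL if none exists. Let $H$ be its support, and put $B=(1-\theta)\widehat{\mathbf x}+\theta\Delta_H$.
2. Put $h=|H|$ and $s=\min\{k+2,h\}$. For every agent $i$ and every $J\subseteq H$ of size $s$, test $M$ independent uniform points of $T_J=(1-\theta)\Delta_J+\theta B$.
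3. If some point $\mathbf z$ fails for an agent $i$ and has $\operatorname{dist}_i(\mathbf z)\ge5\theta$, add one such point to that agent's set and start a new round. Otherwise return a fresh uniform point of $B$.

**The number of rounds.** The points of $F_i$ are pairwise at least $5\theta$ apart. Each is within $2\theta$ of a lottery with support size at most $\min\{k+2,n\}$. These sparse lotteries are pairwise at least $\theta$ apart, so they remain distinct after their coordinates are rounded down to multiples of $\theta/n$. Thus $|F_i|\le K$.

Every execution therefore has at most $nK+1$ rounds, each with at most $n^{k+3}M$ tests. Divide an error allowance of $\delta/3$ equally among these tests. Lemma 2.1 then gives the stated query bound.

**YES instances.** If the tests are correct, convexity gives $g_i<\rho/4$ on $\operatorname{conv}(F_i)$. The proof of Lemma 2.4 supplies an $n$-sparse lottery with all margins at least $\rho/2$. Its distance from each hull is at least $\rho/(4L)=9\theta$. Hence step 1 does not return NULL.

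**Acceptance of the output.** Measure volume in the affine hull of $\Delta_H$ by dropping one coordinate. The set $T_J$ is a translate of $(1-\theta)\Delta_J+\theta^2\Delta_H$. In the latter set, the coordinates outside $J$ sum to at most $\theta^2$, and those inside sum to at most one. Therefore

$$\operatorname{vol}(T_J)\le\frac{\theta^{2(h-s)}}{(h-s)!\,(s-1)!},\qquad\operatorname{vol}(\theta B)=\frac{\theta^{2(h-1)}}{(h-1)!},$$

and $\operatorname{vol}(T_J)\le V\operatorname{vol}(\theta B)$.

Call a round *bad* if some agent $i$ rejects more than a $\delta/(3n)$ fraction of $B$. Let $R\subseteq B$ be the part she rejects, and take $\mathbf x\in R$. Then $\operatorname{dist}_i(\mathbf x)\ge7\theta$. Distance to a convex set is convex. Lemma 3.1 therefore gives a rejected $s$-sparse $\mathbf y\in\Delta_H$ with $\operatorname{dist}_i(\mathbf y)\ge7\theta$.

Choose $J$ containing the support of $\mathbf y$. Every point of $(1-\theta)\mathbf y+\theta R$ is rejected, lies in $T_J$, and has $\operatorname{dist}_i\ge5\theta$. This set fills at least a $\delta/(3nV)$ fraction of $T_J$. Conditional on the earlier rounds, all $M$ samples miss it with probability at most $\delta/(3(nK+1))$.

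Thus, except with probability $2\delta/3$, all tests are correct and no bad round returns a lottery. If the final round is not bad, its output is rejected by some agent with probability at most $\delta/3$. □

### B.3 Proof of Theorem 3.3

Put $s=\min\{n,k+2\}$ in part (i), and $s=\min\{n,k+1\}$ in part (ii). Since $k\ge1$, we have $s\ge2$. All constants below depend only on $w$ and $s$.

**Points of the weighting function.** Since $w$ is not strictly convex, it has a maximal affine interval $I$ of positive length. Since $w$ is not linear, $I$ has an endpoint $b\in(0,1)$. Let $\chi=1$ if $b$ is the right endpoint, and $\chi=-1$ otherwise.

Apply Lemma A.3 near $s-2$ different bends. This gives distinct $p_1,\ldots,p_{s-2}\in(0,1)$ and slopes $\sigma_r$ such that $p_r$ uniquely minimizes $w(u)-\sigma_ru$. In part (ii) we have $s-2\le k-1$, so we can also ensure that no $p_r$ equals $b$.

Choose two more points, distinct from each other and from all these. The first is $b'$ in the interior of $I$. The second is $p_0\in(0,1)$ with $w(p_0)>0$. Let $\sigma_0>0$ be a subgradient at $p_0$.

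Below, we perturb these points by $\eta$ times affine functions that are bounded in terms of $w$ and $s$. Fix $\eta>0$ small enough that:

- perturbations of distinct points have disjoint ranges in $(0,1)$;
- $w$ stays positive on the range around $p_0$;
- perturbations of $b'$, and inward perturbations of $b$, stay in $I$.

Lemma A.2 then realizes all the margins used below.

**A convex region with many tips.** Split the alternatives into groups $G_1,\ldots,G_s$, each of size at least $\lfloor m/s\rfloor$. Write $z_r=x(G_r)$, and define

$$\ell=\frac1s-z_s,\qquad\ell_r=z_r-z_{r+1}\quad(1\le r\le s-2),\qquad\ell_0=\frac{\ell-\sum_{r=1}^{s-2}\sigma_r\ell_r}{\sigma_0}.$$

The functions $\ell,\ell_1,\ldots,\ell_{s-2}$ vanish together only at $z^\circ=(1/s,\ldots,1/s)$. Put

$$\varphi(z)=\frac1\eta\sum_{r=0}^{s-2}\big[w(p_r+\eta\ell_r)-w(p_r)\big],\qquad\psi=\varphi-\ell.$$

The subgradient inequalities give $\psi\ge0$, with equality only if $\ell_1=\cdots=\ell_{s-2}=0$. By compactness of the simplex of group masses, there is $\xi\in(0,1)$ such that

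$$\psi(z)\le2\xi\ \text{ and }\ |\ell(z)|\le\xi\quad\Longrightarrow\quad z_r>4\xi\text{ for all }r.\tag{2}$$

Let $R=\{\mathbf x:\varphi(z)<\xi\}$. For each set $J$ containing exactly one alternative from every group, define

$$f_J(\mathbf x)=\xi+\ell(z)-(1-x(J)),\qquad E_J=R\cap\{f_J>0\}.$$

The sets $E_J$ are pairwise disjoint. Indeed, $\mathbf x\in E_J$ gives $\ell+\psi<\xi$ and $1-x(J)<\xi+\ell$. It follows that $|\ell|<\xi$ and $\psi+1-x(J)<2\xi$. By (2), each member of $J$ holds more than half the mass of its group. Thus $\mathbf x$ determines $J$.

Next, put

$$h_J(\mathbf x)=w(b+\chi\eta f_J)+w(b'-\chi\eta f_J)-w(b)-w(b').$$

If $f_J\le0$, both arguments lie in $I$, and $h_J=0$. If $f_J>0$, the first argument lies outside $I$, where $w$ strictly exceeds the extension of its affine piece. Then $h_J>0$. At the uniform lottery $\mathbf x_J$ on $J$, we have $z=z^\circ$ and $f_J=\xi$. Hence $h_J(\mathbf x_J)$ is a positive constant.

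**The other agents.** For $\kappa\in(0,1)$ and $1\le r\le s-1$, define

$$a_r(z)=z_r-\frac{1-z_s}{s-1}-\kappa\ell(z)+\kappa^2.$$

Give agent $r+1$ the margin $\frac12[w(p_0+\eta a_r)-w(p_0)]$. She accepts exactly when $a_r\ge0$.

Suppose all these agents accept. Summing their inequalities gives $\ell\le\kappa$. The numbers $z_r-(1-z_s)/(s-1)$ are at least $-2\kappa$ and sum to zero, so $|\ell_r|\le2s\kappa$ for $1\le r\le s-2$. As $\kappa\downarrow0$, the compact sets defined by these bounds decrease to

$$\Lambda=\{z:\ell\le0,\ \ell_1=\cdots=\ell_{s-2}=0\}.$$

On $\Lambda$ we have $\ell_0\le0$, and hence $\varphi\le0$. We may therefore fix $\kappa$ so small that every lottery accepted by agents $2,\ldots,s$ lies in $R$.

At each $\mathbf x_J$ we have $a_r=\kappa^2$, so these agents have a constant positive margin. Give any remaining agents constant margin $1/2$. In every instance, all agents other than the first answer without noise.

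**Part (i).** Let $O_*$ be the oracle under which agent 1 answers with a fair coin in $R$, and answers $1$ outside $R$.

For small $\epsilon>0$, consider the instance with $g_1=\epsilon(\varphi-\xi)$. Agent 1 rejects exactly $R$, so the only correct output is NULL. Let her answer $1$ outside $R$, and with mean $1/2-\lambda|g_1|^\beta$ inside. This oracle is admissible. The event $\mathcal E$ of returning NULL within $M=\lfloor8Q\rfloor+1$ queries thus has probability at least $5/8$. As $\epsilon\downarrow0$, the response means converge uniformly to those of $O_*$. Coupling the first $M$ answers gives $\Pr_*(\mathcal E)\ge5/8$.

In instance $J$, take $g_1=h_J/4$. The lottery $\mathbf x_J$ shows that this is a YES instance for all $\rho$ below a positive constant. Let $O_J$ agree with $O_*$, except that agent 1 answers $1$ on $E_J$. Her margin is nonnegative everywhere, and she answers $1$ wherever it is positive. Hence $O_J$ is admissible, and $\Pr_J(\mathcal E)\le\delta$. Lemma A.4 gives

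$$M\ge\tfrac38\lfloor m/s\rfloor^s.$$

**Part (ii).** Now $b$ differs from every $p_r$, so the two margins can be added. Fix a small $\epsilon>0$, and compare

$$g_1=\epsilon(\varphi-\xi)\qquad\text{with}\qquad g_1=\epsilon(\varphi-\xi)+h_J/8.$$

The first instance is infeasible. In the second, $g_1(\mathbf x_J)=h_J(\mathbf x_J)/8-\epsilon\xi$ is a positive constant, so it is a YES instance for small $\rho$. Both versions of agent 1 accept outside $R$ and reject on $R\setminus E_J$. Lemma A.4, applied to the noiseless oracles, again gives $M\ge\frac38\lfloor m/s\rfloor^s$. □

# C Proofs for Section 4

### C.1 Proof of Lemma 4.1

For linear $w$, the two outer margins differ by $2rD_i(\mathbf u,\mathbf v)$. Thus $\kappa=r\eta$ works.

For strictly convex $w$, let $c$ be the minimum of $w(p-a)+w(p+a)-2w(p)$ over $a\ge r\eta/2$ and $p\pm a\in[0,1]$. Compactness gives $c>0$.

Suppose $W_i(\mathbf u,\mathbf v)>\eta$. Its integrand is at most one, so it is at least $\eta/2$ on a set of measure at least $\eta/2$. All second differences of $w$ are nonnegative. Therefore

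$$g_i(\mathbf y+r(\mathbf u-\mathbf v))+g_i(\mathbf y-r(\mathbf u-\mathbf v))-2g_i(\mathbf y)\ge c\eta/2.$$

The left side is at most $4\kappa$, which is a contradiction for $\kappa=c\eta/10$. □

### C.2 Proof of Theorem 4.2

Choose the following positive constants in order. None depends on $m$.

- $\theta\le1/n^2$ with $\omega(2n^2\theta)\le\rho/4$, and $\eta<1$ with $\omega(2d\eta)\le\rho/4$.
- $a=\frac18\min\{\kappa(\theta/4,\eta),\rho/2\}$, and $r<1$ with $\omega(2r)\le a$.
- $\kappa_1=\kappa(r/2,\eta)$, and an integer $M$ with $\omega(6/M)<\min\{a,\kappa_1\}$.
- $\zeta$ with $\omega(\zeta)\le a/(2M)$, and $T=T(\zeta)$ from Lemma A.1.
- The test accuracy $\gamma=\min\{a/(2M),\kappa_1\}$.

We analyze correctness on the event that all tests are correct.

**Anchors.** An *anchor* for agent $i$ and alternative $p$ is a lottery $\mathbf z$ satisfying

$$g_i(\mathbf e_p)\ge\rho\quad\Longrightarrow\quad g_i(\mathbf z)\le-2a.$$

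Call it *reliable* if $g_i(\mathbf e_p)\ge\rho$. The algorithm does not know which anchors are reliable.

Suppose that $\mathbf u$ and $\mathbf u+t(\mathbf e_p-\mathbf u)$ both fail for agent $i$, where $t\ge\theta/2$. We claim that $\mathbf z=\mathbf u+(\theta/4)(\mathbf e_p-\mathbf u)$ is an anchor.

Convexity gives $g_i<\gamma$ at $\mathbf z$ and at $\mathbf z\pm(\theta/4)(\mathbf e_p-\mathbf u)$. If all three margins are at least $-8a$, Lemma 4.1 gives $D_i(\mathbf e_p,\mathbf u)\le\eta$. Then $g_i(\mathbf e_p)<\gamma+\omega(\eta)<\rho$, and there is nothing to prove. Otherwise one of the three margins is below $-8a$, and convexity gives $g_i(\mathbf z)\le(\gamma-8a)/2\le-2a$.

**Comparing two alternatives.** Given an anchor $\mathbf z$ for $(i,p)$ and alternatives $j,j'$, consider the three paths

$$\mathbf y_{\mathbf c}(t)=(1-r)\big((1-t)\mathbf z+t\mathbf e_p\big)+r\mathbf c,\qquad\mathbf c\in\{\mathbf e_j,\ (\mathbf e_j+\mathbf e_{j'})/2,\ \mathbf e_{j'}\}.$$

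Test each path at $t=0,1/M,\ldots,1$. Declare a *match* if, for some $t$, all three paths fail at $t$ and pass at $t+3/M$. This comparison has two properties.

*(a) For any anchor, a match implies $D_i(\mathbf e_j,\mathbf e_{j'})\le\eta$.*

The three margins at $t$ lie in $[-\omega(6/M),\gamma)$, so their absolute values are at most $\kappa_1$. The three lotteries are equally spaced by $(r/2)(\mathbf e_j-\mathbf e_{j'})$. Apply Lemma 4.1.

*(b) For a reliable anchor, $W_i(\mathbf e_j,\mathbf e_{j'})\le\zeta$ implies a match.*

The convex function $f(t)=g_i(\mathbf y_{\mathbf e_j}(t))$ has $f(0)\le-a$ and $f(1)\ge a$. By (1), its root $t^*$ is more than $3/M$ from both endpoints. Convexity gives $f(t)\le-a(t^*-t)$ for $t\le t^*$, and $f(t)\ge a(t-t^*)$ for $t\ge t^*$.

For $t=(\lfloor Mt^*\rfloor-1)/M$, we obtain $f(t)\le-a/M$ and $f(t+3/M)\ge a/M$. The margins on the other paths differ from $f$ by at most $a/(2M)$. All three are therefore negative at $t$ and at least $\gamma$ at $t+3/M$.

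**Clustering for one agent.** Suppose agent $i$ has an anchor for every alternative. In a YES instance at least one is reliable, because a convex function on $\Delta$ has a maximum at a vertex.

Put $b=\lceil m^{1/d}\rceil$, and start with the list of all alternatives. At each of $d$ levels, split the list into as few blocks of size at most $Tb$ as possible.

Process a block using one anchor that has not been discarded. Compare each alternative with the block's current *leaders*. Assign it to a matching leader if there is one, and otherwise make it a leader. If this creates $T+1$ leaders, discard the anchor permanently and restart the block with another. Return NULL if no anchor remains. The leaders of all blocks form the next list.

By (b) and Lemma A.1, a reliable anchor is never discarded. After level $l$, the list has at most $Tb^{d-l}$ members, so at most $T$ final leaders remain. By (a), each alternative is within $D_i$-distance $d\eta$ of its final leader.

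There are at most $m$ abandoned block runs and at most $dm$ completed ones. Each makes at most $T^2b$ comparisons. Clustering therefore uses $O(m^{1+1/d})$ tests.

**The main loop.** Let $U$ be the set of agents for whom clustering has not been done. Initially $U=[n]$. Group together alternatives that have the same final leader for every agent outside $U$. Let $B$ contain one representative of each group, so $|B|\le T^n$. For each $i\in U$, choose an alternative $p_i$ for which she has no anchor.

For every grid lottery $\mathbf x$ on $B$ and every $v\in\{0,\ldots,n\}^U$, test

$$\mathbf x^v=\frac{\mathbf x+\theta\sum_{i\in U}v_i\mathbf e_{p_i}}{1+\theta\sum_{i\in U}v_i}$$

with all agents. Then take the first applicable action.

1. If some $\mathbf x^v$ passes for every agent, return it.
2. If an agent $i\in U$ fails at $\mathbf x^v$ and $\mathbf x^{v'}$, where $v$ and $v'$ differ only in coordinate $i$, record an anchor for $(i,p_i)$. If she now has all $m$ anchors, cluster for her and remove her from $U$. Start a new round.
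3. Return NULL.

Action 2 is justified as follows. If $v_i'>v_i$, then $\mathbf x^{v'}=\mathbf x^v+t(\mathbf e_{p_i}-\mathbf x^v)$, where

$$t=\frac{\theta(v_i'-v_i)}{1+\theta\sum_lv_l'}\ge\frac\theta2.$$

Thus the anchor construction applies.

**Correctness and cost.** Every returned lottery is accepted. In a YES instance, take the grid lottery of Lemma 2.4 and replace each alternative by its representative in $B$. For each $i\notin U$, this moves the lottery by at most $2d\eta$ in $D_i$. The resulting grid lottery $\mathbf x$ has margin at least $\rho/2$ for these agents. Since $\|\mathbf x^v-\mathbf x\|\le2n^2\theta$, every $\mathbf x^v$ passes their tests.

Suppose that no agent in $U$ has two failures of the kind in action 2. Then each $i\in U$ fails at most once on every line in direction $i$ of $\{0,\ldots,n\}^U$. She therefore fails on at most a $1/(n+1)$ fraction of the indices. Since $|U|\le n$, some index passes for everyone. Hence action 3 is never taken in a YES instance.

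Every execution has at most $nm+1$ rounds, each with $O(1)$ tests outside clustering. There are at most $n$ clusterings. The total is $O(m^{1+1/d})$ tests. Dividing the error allowance equally among them costs $O(\log m)$ queries per test. □

### C.3 Proof of Proposition 4.3

Give agent 1 threshold $3/4$, and give all other agents constant margin $1/2$. In the reference instance, all her scores are zero. In instance $j$, alternative $j$ instead has score one, so $g_1=w(x_j)-3/4$. The reference is infeasible, and every instance $j$ is a YES instance.

We have $w(x_j)\le x_j$, and the response rule is Lipschitz on $[-3/4,-1/4]$. Treating $x_j\le1/2$ and $x_j>1/2$ separately, the two response means differ by $O(x_j)$. All means lie in $[1/4,3/4]$. The Kullback–Leibler divergences of one answer, summed over $j$, are therefore $O(\sum_jx_j^2)=O(1)$.

Let $P_0,P_j$ be the laws of the complete histories. Returning NULL has probability at least $1-\delta$ under $P_0$ and at most $\delta$ under $P_j$. Hence $\mathrm{KL}(P_0\|P_j)\ge\frac14\log(1/\delta)$ (Anonymous, 2026, Lemma C.2). By the chain rule, the sum of these $m$ divergences is at most a constant times the expected query count under $P_0$. □

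### C.4 Proof of Proposition 4.4

We may assume that $m$ is large. For $j\in[m]$, give agent $j$ the margin

$$\tfrac12\big[w(3/4+(3/m-x_j)/8)-w(3/4)\big].$$

A lottery accepted by all these agents has $\|\mathbf x\|_2^2\le\max_jx_j\le3/m$.

Pair the alternatives, and let $J$ contain one member of each pair. For the last agent we use the margins

$$g^0(\mathbf x)=d\,\frac{cm}2\Big(\|\mathbf x\|_2^2-\frac4m\Big),\qquad g^J(\mathbf x)=g^0(\mathbf x)+d\eta\Big(x(J)-\frac34\Big)_+,$$

where $\eta=m^{-2}$, $c=\Theta(\eta^2)$, and $d=\Theta(1/m)$ do not depend on $J$.

**Realizing the margins.** Extend the indicator vector of $J$ to an orthogonal basis $v_1,\ldots,v_m$ with squared Euclidean lengths $m/2$. Put $f_l=\langle v_l,\mathbf x\rangle$. Then $f_1=x(J)$, $|f_l|\le\sqrt m$, and $\sum_lf_l^2=(m/2)\|\mathbf x\|_2^2$.

Take $2m$ equally spaced points in $[0.6,0.9]$, and assign two of them, $p$ and $p'$, to each $l$. Near these points $w(u)=u^2/2+u-1/2$. Hence

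$$w(p+\eta f_l)+w\Big(p'-\eta\frac{p+1}{p'+1}f_l\Big)=\text{constant}+\Theta(\eta^2)f_l^2.$$

For $g^J$, replace the pair of terms for $l=1$ by

$$w\big(\tfrac12+\eta(f_1-\tfrac34)\big)+w(p-\eta'f_1),\qquad\eta'=\frac{\eta/2-3\eta^2/4}{p+1}.$$

This equals a constant plus $cf_1^2+\eta(f_1-3/4)_+$, where $c=(\eta^2+\eta'^2)/2$. Weight all other pairs so that their quadratic coefficient is also $c$, and scale the sum by $d$. The ranges of the arguments are disjoint, so Lemma A.2 realizes both margins.

**Distinguishing the instances.** The instance with $g^0$ is infeasible. At the uniform lottery on $J$, we have $g^J=d(\eta/4-c)=\Omega(m^{-3})$, and all other margins are $\Omega(1/m)$.

The labels of $g^0$ and $g^J$ can differ only when $\|\mathbf x\|_2^2<4/m$ and $x(J)>3/4$. For a fixed lottery satisfying the first inequality, Hoeffding's inequality shows that the second holds for at most an $e^{-m/32}$ fraction of the sets $J$. Apply Lemma A.4. □

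# D Proofs for Section 5

### D.1 Proof of Lemma 5.1

We prove an inequality for a single score level and then integrate it. For $u,v\in[0,1]^n$ and a probability vector $y$, write $p=\langle u,y\rangle$ and $d_r=v_r-u_r$. Define

$$F(u,v,y)=w(\langle v,y\rangle)-w(p)-\sum_r\big[w(p+y_rd_r)-w(p)\big],$$

$$\Psi(u,v)=\sum_r\mathbb E_y\big[w(p)+w(p+y_rd_r)-2w(p+y_rd_r/2)\big],$$

where the expectation is over a uniform probability vector. Both functions are continuous, and every bracket in $\Psi$ is nonnegative.

**If $\Psi=0$, then $F\le0$.** By continuity, each bracket in $\Psi$ vanishes for every $y$. Thus $w$ is affine on every segment from $p$ to $p+y_rd_r$.

Fix $r$ with $d_r\ne0$, and let $I_r=\operatorname{conv}\{u_1,\ldots,u_n,v_r\}$. Each interior point of $I_r$ is a convex combination of these $n+1$ numbers with positive weights. It therefore equals $\langle u,y\rangle+td_r$ for some $y$ and $0<t<y_r$, and is not a bend. Hence $w$ is affine on $I_r$.

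Now fix $y$, and put $P=\sum_{d_r>0}y_rd_r$ and $N=-\sum_{d_r<0}y_rd_r$. The intervals $I_r$ with $d_r>0$ share their left endpoint. If there are any, the largest contains $p$, $p+P$, and all the corresponding points $p+y_rd_r$. Consequently,

$$\sum_{d_r>0}\big[w(p+y_rd_r)-w(p)\big]=w(p+P)-w(p).$$

Likewise, the terms with $d_r<0$ sum to $w(p-N)-w(p)$. Convexity now gives

$$F=w(p+P-N)+w(p)-w(p+P)-w(p-N)\le0.$$

**Integration.** On the compact set $\{F\ge\eta/2\}$, if it is nonempty, $\Psi$ has a positive minimum. Since $F$ is bounded, there is $C=C(w,n,\eta)$ such that $F\le\eta/2+C\Psi$ everywhere.

Substitute $u_l=S_{ib_l}(t)$ and $v_l=S_{ia_l}(t)$, and integrate over $t\in[0,1]$. By hypothesis, each of the $n$ brackets in $F$ integrates to at most $\kappa$. Each term of $\Psi$ integrates to at most $3\kappa$. Thus

$$g_i(\mathbf a(y))-g_i(\mathbf b(y))\le\eta/2+n(1+3C)\kappa,$$

which is at most $\eta$ for small $\kappa$. □

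### D.2 Proof of Theorem 5.2

Take $\kappa$ from Lemma 5.1 with $\eta=\rho/4$. Put $\nu=A^{-1}(\kappa/2)^A$, and choose $\zeta>0$ with $A\omega(\zeta)^{1/A}\le\nu/4$. Maintain a set $B$ of representatives, initially $\{1\}$.

**Comparisons.** To compare an alternative $j$ with $b\in B$, consider the pairs

$$\big(\mathbf y,\ \mathbf y+t(\mathbf e_j-\mathbf e_b)\big),\qquad\mathbf y\in\Delta_B,\quad0\le t\le y_b.$$

Choose a finite net that approximates both lotteries of every pair within a distance $h$ satisfying $\omega(h)\le\kappa/4$. Its size depends only on $|B|$ and $h$. For all agents, estimate both response means at each net pair to accuracy $\nu/8$. Declare a match if every estimated difference has absolute value at most $\nu/2$.

Assume that all estimates are accurate. After a match, the true means at each net pair differ by less than $\nu$. By regularity, the margins differ by less than $\kappa/2$. By (1), they differ by at most $\kappa$ at every pair, including those outside the net.

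Conversely, suppose $W_i(\mathbf e_j,\mathbf e_b)\le\zeta$ for all $i$. Then the true means differ by at most $\nu/4$, and a match is declared.

**The algorithm.** Compare every alternative with every member of $B$. If some alternative matches none, add one such alternative to $B$ and repeat all comparisons.

The members of $B$ lie in different cells of the common refinement of the $n$ partitions from Lemma A.1. Thus $|B|\le T(\zeta)^n$. Return NULL if this bound is exceeded, which can happen only after an inaccurate estimate.

Once every alternative has a match, test all grid lotteries on $B$ with accuracy $\rho/2$. Return one that passes for all agents, or NULL if there is none.

**Correctness and cost.** If these tests are correct, every returned lottery is accepted. In a YES instance, take the grid lottery from Lemma 2.4 and replace each of its alternatives by a match in $B$. The comparisons establish the hypothesis of Lemma 5.1 for every agent. The resulting grid lottery therefore has all margins at least $\rho/2$, and it passes.

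Every execution makes $O(m)$ estimates and $O(1)$ final tests. By the Azuma–Hoeffding inequality and Lemma 2.1, $O(\log m)$ answers for each make all of them correct with probability at least $1-\delta$. □
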